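# The Complexity of Closing the Steiner Tree Gap by Vertex Splitting

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vertex splitting strengthens the directed cut relaxation of the Steiner tree problem. We ask how hard it is to decide whether, for a given network and root, some sequence of splits raises the bound to the integer optimum. This problem is EXPTIME-complete, already for undirected networks with unit costs and at most 25 terminals, where the Steiner problem itself is solvable in polynomial time. With integer costs in binary and at most 25 terminals, it is PSPACE-complete to distinguish a gap that can be closed from one that always remains at least 1.

**Keywords**

Steiner problem; Lower Bounds; Vertex Splitting; Computational Complexity

## 1 Introduction

One replaces an integer program by a linear relaxation because the relaxation is easier to solve. If its bound is too weak, it is strengthened step by step, in the hope of reaching the integer optimum. When the strengthening procedure does not always succeed, one would like to recognize the instances on which it does.

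We study this question for the Steiner tree problem in networks and its directed cut relaxation [16]. The integrality gap of this relaxation is at least 6/5 [15] and at most 1.898 [11]. Althaus, Polzin and Vahdati Daneshmand [1] strengthened it by *vertex splitting*, which gives each arc entering a vertex its own copy of that vertex. A few hundred splits or fewer were decisive on some very large benchmark instances. The authors proved that repeated splitting terminates, and asked whether it always reaches the optimum if several roots are used.

Our question concerns a single instance. Let $\sigma$ be the best bound obtainable by splitting with a given root, and let OPT be the integer optimum. How hard is it to decide whether $\sigma=\mathrm{OPT}$? We know of no earlier work on the complexity of $\sigma$. Among the other strong Steiner relaxations, the hypergraphic one is NP-hard to solve [7], but it becomes easy when the number of terminals is fixed, as does the Steiner problem itself [4]. The splitting bound behaves very differently.

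In Section 2, we define $\sigma$ and give a dual description of it. The results then follow in three parts:

- In Section 3, we show that an undirected network with $2d+1$ terminals can test the feasibility of an exponentially large, recursively described linear system in which $d$ variable names are reused. This is the main construction. It already gives networks with seven terminals in which $\mathrm{OPT}-\sigma$ is positive but doubly exponentially small.

  Our dual is a set-valued version of the simplex embeddings of Chakrabarty, Devanur and Vazirani [3]. Edge costs given by $\ell_1$-distances between lattice points also underlie the instances of Vicari [15].

- In Section 4, we prove that deciding $\sigma=\mathrm{OPT}$ is EXPTIME-complete for unit costs and at most 25 terminals. Thus, without any complexity assumption, this relaxation cannot be evaluated exactly in polynomial time on a class where the integer problem can. With at most 49 terminals, completeness also holds if the root may be chosen freely.

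  Hierarchical descriptions are a known source of hardness [8, 9]. EXPTIME-hardness is known for iterated $(\max,+)$-programs [2] and for the running time of linear constraint loops, even in fixed dimension [10, Section 11]. We therefore claim no novelty for the hardness of iterating polyhedral relations, although we give a self-contained proof of the version we need. What is new is that splitting carries out such iterations in an explicitly given network.

- In Section 5, we turn to approximate values of $\sigma$. With integer costs, any bound above $\mathrm{OPT}-1$ proves optimality. For binary costs and at most 25 terminals, distinguishing $\sigma=\mathrm{OPT}$ from $\sigma\le\mathrm{OPT}-1$ is still PSPACE-complete. On the other hand, for a fixed number of terminals, an additive error $\varepsilon$ can be achieved in time polynomial in $1/\varepsilon$ and the total cost of the network.

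We do not treat the variant in which the relaxations for several roots are coupled by shared edge variables.

## 2 Definitions

Let $G=(V,E,c)$ be a connected undirected network with positive integer costs, terminals $R$ and a root $r\in R$. The elements of $Z=R\setminus\{r\}$ are the *sinks*. Each edge gives two opposite arcs of the same cost. For a vector $p$, we write $p(S)=\sum_{i\in S}p_i$, and $p^+$ for its positive part. The indicator vector of $S$ is $\mathbf 1_S$.

The directed cut relaxation $LP_C$ minimizes $c\cdot x$ over arc values $x\ge0$ such that every set containing a sink, but not $r$, is entered by a total value of at least 1. The program $LP_{C+FB}$ adds the flow-balance constraints: the value entering a non-terminal is at most the value leaving it.

### 2.1 The Splitting Bound

As in [1], the root and the sinks first get private copies, attached by arcs of cost zero, which take over their roles. Every vertex of $G$ can then be split. Splitting a non-terminal of in-degree greater than 1 replaces it by one copy per entering arc, and each copy inherits the outgoing arcs. Copies and arcs that would force some vertex of $G$ to be visited twice are omitted. We use three properties of this procedure.

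1. Repeated splitting ends in a *final* network, in which all non-terminals have in-degree 1 [1, Lemma 5].
2. A walk in $G$ from $r$ has at most one lift, since no vertex ever has two out-neighbours that are copies of the same vertex.
3. Every simple path from $r$ to a sink has a lift, since the omission rules never apply along it (see the proof of [1, Lemma 1]).

The *splitting bound* $\sigma$ is the largest value of $LP_{C+FB}$ over all networks obtainable from $G$ by splitting. It satisfies $\sigma\le\mathrm{OPT}$.

Let $\mathcal W$ be a set of walks from $r$ that is closed under taking prefixes, and let $c_P$ be the cost of the last edge of $P$. The program $LP(\mathcal W)$ chooses, for each sink $z$, a probability distribution $\mu_z$ on the walks in $\mathcal W$ that end in $z$, and solves

$$\min\sum_{P\ne r}c_Px_P,\qquad x_P\ge\mu_z(\{Q: P\text{ is a prefix of }Q\})\quad(P\in\mathcal W\setminus\{r\},\ z\in Z).$$

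This is the group Steiner relaxation [6] on the tree of walks. Programs of this kind with bounded depth appear in [5]. Let $\mathcal P$ be the set of all simple paths starting in $r$.

### 2.2 A Dual Description

A family of sets $K_v\subseteq\mathbb R^Z$, $v\in V$, is *consistent* if

- $q_z\le0$ for every sink $z$ and every $q\in K_z$, and
- for every arc $[u,v]$ and every $p\in K_u$, there is $q\in K_v$ with $\|(p-q)^+\|_1\le c_{uv}$.

We call $\|(p-q)^+\|_1$ the *drop* from $p$ to $q$.

**Lemma 1** *The bound $\sigma$ is the value of $LP(\mathcal P)$. It is also the maximum of $p(Z)$ over all consistent families and all $p\in K_r$. The same bound results if flow-balance constraints are omitted.*

**Proof** Adding up the values of the copies of each arc maps feasible solutions after a split to feasible solutions before it, at the same cost. So it suffices to consider final networks. Their non-terminals correspond to a prefix-closed set $\mathcal W$ of walks containing all simple paths from $r$ to sinks. By the max-flow min-cut theorem, $LP_C$ on such a network is $LP(\mathcal W)$. If each arc gets the largest of its flow values, flow balance holds automatically. Clearly $v(LP(\mathcal W))\le v(LP(\mathcal P))$, where $v$ denotes the optimal value.

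A *potential* on $\mathcal W$ consists of vectors $y^P\in\mathbb R^Z$ such that $y^P_z\le0$ whenever $P$ ends in $z$, and the drop from $y^P$ to $y^{Pv}$ is at most $c_{Pv}$. For a walk $Q$ ending in $z$, it satisfies

$$y^r_z\le\sum_{Pv\text{ prefix of }Q}(y_z^P-y_z^{Pv})^+. \tag{1}$$

Averaging over $\mu_z$ and summing over $z$ gives $y^r(Z)\le v(LP(\mathcal W))$. A consistent family and a vector $p\in K_r$ yield a potential with $y^r=p$, by induction along the walks. Hence $p(Z)\le v(LP(\mathcal W))$.

It remains to attain $p(Z)=v(LP(\mathcal P))$. An optimal dual solution of $LP(\mathcal P)$ consists of numbers $\pi_z$ with sum $v(LP(\mathcal P))$ and numbers $\alpha_{z,P}\ge0$. They satisfy $\sum_z\alpha_{z,P}\le c_P$, and $\pi_z$ is at most the sum of the $\alpha_{z,P}$ over the prefixes of any path to $z$. Put

$$y^P_z=\pi_z-\sum_{P'\text{ prefix of }P}\alpha_{z,P'},\qquad K_v=\{y^P:P\in\mathcal P\text{ ends in }v\}.$$

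This family is consistent. Given an arc $[u,v]$ and a path $P$ ending in $u$, we take $y^{Pv}$ if $v\notin P$. Otherwise we take the vector of the prefix of $P$ ending in $v$, for which the drop is zero. ∎

In $LP(\mathcal P)$, we may take $x_P$ equal to the largest of its lower bounds. Therefore, replacing an edge of cost $k$ by a path of $k$ unit edges changes neither $\sigma$ nor OPT.

## 3 Networks that Solve Linear Systems

A *system of width $d$* is an acyclic digraph in which every node is reachable from a root $g_0$, together with the following labels:

- Each node carries a list of *atoms*. These are inequalities $a\cdot\xi\le b$ with $0\ne a\in\{0,\pm1\}^d$ and $b\in\{0,\pm1\}$. An equation counts as two atoms.
- Each arc *releases* a nonempty set of the variables $\xi_1,\dots,\xi_d$.

An *$\varepsilon$-solution* assigns a vector $\xi^P\in\mathbb R^d$ to every path $P$ starting in $g_0$, subject to two conditions. First, $\xi^P$ violates the atoms of the last node of $P$ by at most $\varepsilon$. Second, when $P$ is extended by an arc, each variable not released by that arc changes by at most $\varepsilon$. A *solution* is a 0-solution. It is *$\beta$-bounded*, as is an $\varepsilon$-solution, if all its entries lie in $[-\beta,\beta]$.

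Different paths to one node may get different vectors. Releasing a variable thus acts as an existential quantifier.

### 3.1 Construction

Let $I=\{\pm1,\dots,\pm d\}$ and write $\xi_{-i}=-\xi_i$. An atom then has the form $\xi(S)\le b$ with $\emptyset\ne S\subseteq I$. We add the trivially true *pair atoms* $\xi(\{i,-i\})\le0$ to every node. A released set $D$ is regarded as a subset of $I$ with $D=-D$.

Let $H$ be the number of arcs of a longest path. Given positive integers $\beta$ and $W$, put

$$\delta=4d\beta W,\qquad L=2d(H+2)\delta,\qquad B=2dL.$$

The network has one sink $z_i$ for each $i\in I$, and we identify $Z$ with $I$. Its other vertices and its edges are as follows.

1. For each path $P$ from $g_0$ to a node $g$, there is a vertex $(g,h)$, where $h$ is the sum of the vectors $\mathbf 1_D$ over the arcs of $P$. Paths with the same $g$ and $h$ give the same vertex. The root is $r=(g_0,0)$.
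2. For each vertex $(g,h)$ and each arc from $g$ to $g'$ releasing $D$, an edge of cost $\delta|D|$ joins $(g,h)$ to $(g',h+\mathbf 1_D)$.
3. For each vertex $(g,h)$ and each atom $\xi(S)\le b$ of $g$, there is an *atom vertex*. It is joined to $(g,h)$ at cost $\delta|S|+Wb$, and to each $z_i$ with $i\in S$ at cost $L-\delta(h_i+1)$.

There are at most $(H+1)^d$ vectors $h$. For fixed $d$, the construction therefore takes time polynomial in the size of the system, $\log\beta$ and $\log W$. All costs are positive integers not exceeding $L$. The $d$ pair atoms of the root give a Steiner tree of cost $d(2\delta+2(L-\delta))$, so

$$\sigma\le\mathrm{OPT}\le B. \tag{2}$$

The idea is that a dual vector at $(g,h)$ should be $L\mathbf 1-\delta h+W\xi$. An edge of cost $\delta|D|$ allows the coordinates in $D$ to be rearranged, while the pair atoms keep all other coordinates fixed.

### 3.2 Correctness

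**Lemma 2** *If the system has a $\beta$-bounded $\varepsilon$-solution, then $\sigma\ge B/(1+2dW\varepsilon)$. In particular, a $\beta$-bounded solution implies $\sigma=\mathrm{OPT}=B$.*

**Proof** Let $X_g$ be the nonempty set of vectors that the $\varepsilon$-solution assigns to paths ending in $g$. Put

$$K_{(g,h)}=\{L\mathbf 1-\delta h+W\xi:\xi\in X_g\}.$$

For an atom vertex at $(g,h)$ with set $S$, take the same vectors, but replace each coordinate $i\in S$ by $L-\delta(h_i+1)$. All coordinates defined so far lie in $[L-(H+1)\delta,\ L+\delta]$. Let $K_{z_i}$ consist of the single vector with entry 0 at $i$ and $L+\delta$ elsewhere.

We check both directions of each type of edge.

- *From $(g,h)$ to $(g',h+\mathbf 1_D)$.* Given $\xi=\xi^P$, choose the vector $\xi'$ of the extended path. A coordinate $i\in D$ decreases by $\delta+W(\xi_i-\xi_i')\ge0$. These amounts sum to $\delta|D|$, because $\xi(D)=\xi'(D)=0$. The other coordinates contribute at most $2dW\varepsilon$.
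- *The reverse direction.* Any choice has drop at most $2d\cdot2\beta W=\delta\le\delta|D|$.
- *From $(g,h)$ to an atom vertex.* Keeping $\xi$, the drop is $\delta|S|+W\xi(S)\le\delta|S|+Wb+W\varepsilon$.
- *The reverse direction.* Keeping $\xi$, the drop is zero.
- *From an atom vertex to $z_i$.* Only coordinate $i$ decreases, and it does so by the cost of the edge.
- *The reverse direction.* The drop is at most $(2d-1)(H+2)\delta=L-(H+2)\delta$, which is less than the cost.

Every drop thus exceeds the cost by at most $2dW\varepsilon$. As all costs are at least 1, dividing all vectors by $1+2dW\varepsilon$ gives a consistent family. Before this division, each $p\in K_r$ has $p(Z)=B$. Lemma 1 and (2) finish the proof. ∎

**Lemma 3** *If $\sigma\ge B-\gamma$ with $\gamma\ge0$, then the system has a $(2\gamma/W)$-solution.*

**Proof** Take a consistent family and $p\in K_r$ with $p(Z)\ge B-\gamma$. Starting from $p$ and following the arcs, choose a vector $y^P\in K_{(g,h)}$ for every path $P$ of the system, where $(g,h)$ is the vertex of $P$. Write

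$$y^P=L\mathbf 1-\delta h+\eta^P.$$

Consider an atom $\xi(S)\le b$ of $g$. Its vertex has a vector $q$ such that the drop from $y^P$ to $q$ is at most $\delta|S|+Wb$. The arcs to the sinks force $q_i\le L-\delta(h_i+1)$ for $i\in S$. Consequently,

$$\eta^P(S)\le Wb. \tag{3}$$

In particular, $\eta_i^P+\eta^P_{-i}\le0$ for all $i$, and so $\eta^P(I)\le0$.

Now let $P'$ extend $P$ by an arc releasing $D$. Then $y^P-y^{P'}=\eta^P-\eta^{P'}+\delta\mathbf 1_D$, and the drop is at most $\delta|D|$. Using $t^+\ge t$ on $D$ and $t^+=t+(-t)^+$ outside $D$, we get

$$\sum_{i\notin D}(\eta_i^{P'}-\eta_i^P)^+\le\eta^{P'}(I)-\eta^P(I). \tag{4}$$

Hence $\eta^P(I)$ never decreases along a path. It is at least $-\gamma$ at the root, so it always lies in $[-\gamma,0]$. By (4), $\eta^{P'}_i\le\eta^P_i+\gamma$ for $i\notin D$.

Define $W\xi_i^P=(\eta_i^P-\eta_{-i}^P)/2$. Then $W\xi^P=\eta^P+e^P$, where

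$$e^P_i=-(\eta_i^P+\eta_{-i}^P)/2\ge0,\qquad e^P(I)\le\gamma.$$

By (3), every atom is violated by at most $\gamma/W$. For $i\notin D$, we have $W(\xi_i^{P'}-\xi_i^P)\le2\gamma$. The same inequality for $-i$ bounds the absolute value. ∎

### 3.3 Very Small Gaps

**Theorem 4** *For all sufficiently large $k$, there is a network with unit costs, seven terminals and $k^{O(1)}$ vertices in which $0<\mathrm{OPT}-\sigma\le O(k)\,2^{-2^k}$.*

**Proof** We use a system of width 3 with nodes $[j,a,b]$, where $0\le j\le k$ and $\{a,b,e\}=\{1,2,3\}$. For $j\ge1$, this node has an arc to $[j-1,a,e]$ releasing $\xi_b$, and an arc to $[j-1,e,b]$ releasing $\xi_a$. The node $[0,a,b]$ carries the equations $\xi_e=\xi_b$ and $\xi_a=\xi_b+\xi_e$. The root $[k,1,2]$ carries $\xi_1=1$ and $\xi_2=0$. Unreachable nodes are deleted.

By induction, a solution must satisfy $\xi_b=2^{-2^j}\xi_a$ at $[j,a,b]$. So there is no solution. Ignoring the equation $\xi_2=0$ gives a 1-bounded $\varepsilon$-solution with $\varepsilon=2^{-2^k}$.

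Take $\beta=W=1$, so that $B=O(k)$. Lemmas 2 and 3 give $B-6B\varepsilon\le\sigma<B$. For large $k$, (2) and the integrality of OPT imply $\mathrm{OPT}=B$. Finally, subdivide the edges. ∎

## 4 Exact Bounds: Simulating a Turing Machine

### 4.1 Composing Polytopes

Fix a finite set $\mathcal M$ of rational polytopes in $\mathbb R^4\times\mathbb R^4$, each described by integer inequalities. We regard them as binary relations on *states* in $\mathbb R^4$.

A *program* is a sequence of relations. Each is a member of $\mathcal M$, or a composition $N'N''$ (first $N'$, then $N''$) or an intersection $N'\cap N''$ of earlier ones. We denote a program by its last relation.

An *$\varepsilon$-run* from $s$ to $s'$ is defined recursively:

- For a polytope, $(s,s')$ violates each inequality by at most $\varepsilon$.
- For $N'N''$, there are $\varepsilon$-runs of $N'$ from $s$ to some $s''$ and of $N''$ from $s''$ to $s'$.
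- For $N'\cap N''$, both relations have $\varepsilon$-runs from $s$ to $s'$.

A relation is nonempty exactly if it has a 0-run. The next lemma uses the recursion of Savitch [12].

**Lemma 5** *There are constants $\beta$ and $C$, depending only on $\mathcal M$, such that a program $N$ can be converted in polynomial time into a system of width 12 with the following properties. If $N\ne\emptyset$, the system has a $\beta$-bounded solution. Every $\varepsilon$-solution yields a $CH\varepsilon$-run of $N$, where $H$ is the length of a longest path of the system.*

**Proof** Divide the variables into blocks $X_1,X_2,X_3$ of size four. For each relation $N'$ of the program and $\{i,j,k\}=\{1,2,3\}$, create a node $[N',i,j]$, intended to express $(X_i,X_j)\in N'$. The root is $[N,1,2]$, and unreachable nodes are deleted.

If $N'=N_1N_2$, add an arc to $[N_1,i,k]$ releasing $X_j$ and an arc to $[N_2,k,j]$ releasing $X_i$. If $N'=N_1\cap N_2$, add arcs to $[N_1,i,j]$ and $[N_2,i,j]$, both releasing $X_k$.

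If $N'\in\mathcal M$, write each of its inequalities as $t_1+\dots+t_n\le0$, where each term is $\pm1$ or, up to sign, a variable of $X_i\cup X_j$. Attach a path of $n$ new nodes that accumulates this sum in two variables $a_0,a_1$ of $X_k$, with indices taken modulo 2. Its $l$-th arc releases $a_l$. Its first node carries $a_1=t_1$, and its $l$-th node carries $a_l=a_{l-1}+t_l$ for $l\ge2$. Its last node also carries $a_n\le0$.

A 0-run gives a solution. At $[N',i,j]$, the blocks $X_i$ and $X_j$ hold the two end states, and $X_k$ holds the intermediate state of a composition, or zero otherwise. All states and partial sums are bounded by a constant, since $\mathcal M$ is a finite set of polytopes.

Conversely, given an $\varepsilon$-solution, read each state at the node where it is introduced. Its later copies differ from it by at most $H\varepsilon$ in each coordinate. Each inequality has a bounded number of terms, so it is violated by $O(H\varepsilon)$. ∎

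### 4.2 Stacks

We store a stack in the digits of a real number, as in [14]. Convexity allows fractional mixtures of different top digits. To detect such mixtures, we also store the square of the number.

Let the digits be $0,\dots,m-1$, and put $Q=4m$. A word $w=w_1w_2\dots$ is encoded as

$$\langle w\rangle=(x,x^2),\qquad x=\sum_jw_jQ^{-j}\in[0,1/4].$$

For $\omega=(x,y)$, put $\Delta(\omega)=y-x^2$. An affine map $f(x)=\alpha x+\theta$ extends to the affine map

$$\hat f(x,y)=(\alpha x+\theta,\ \alpha^2y+2\alpha\theta x+\theta^2),$$

which multiplies $\Delta$ by $\alpha^2$.

For $\chi_e(x)=(x+e)/Q$, the map $\hat\chi_e$ sends $\langle w\rangle$ to $\langle ew\rangle$. Given *carries* $\kappa(e)\in\{0,\dots,m-1\}$, put $\varphi_e(x)=Qx-e+\kappa(e)/Q$. A *pop of type $e$* is a pair $(\omega,\hat\varphi_e(\omega))$ with $0\le Qx-e\le1/4$. On $\langle w\rangle$, only the type $e=w_1$ is possible. That pop removes $w_1$ and adds $\kappa(e)$ to the next digit.

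**Lemma 6** *Let $\Delta(\omega_0)=\Delta(\omega_k)=0$, and let each pair $(\omega_{j-1},\omega_j)$, $1\le j\le k$, be written as a convex combination of pops of distinct types. Then each combination has only one nonzero coefficient.*

**Proof** Consider one step $(\omega,\omega')=\sum_e\lambda_e(\omega_e,\omega'_e)$, with first coordinates $x_e$ and $x_e'$. The formula for the variance gives

$$\Delta(\omega)=\sum_e\lambda_e\Delta(\omega_e)+\sum_{e<f}\lambda_e\lambda_f(x_e-x_f)^2,$$

and likewise for $\omega'$. We have $\Delta(\omega'_e)=Q^2\Delta(\omega_e)$. For $e\ne f$, we have $Q|x_e-x_f|\ge3/4$, whereas $x'_e,x'_f\in[0,1/2]$. Hence

$$\Delta(\omega')\le Q^2\Delta(\omega)-\frac5{16}\sum_{e<f}\lambda_e\lambda_f.$$

Starting from 0, the value of $\Delta$ never becomes positive. A proper mixture makes it negative, and it then stays negative. ∎

### 4.3 Sweeping the Tape

**Theorem 7** *Given a network, its terminals and a root, it is EXPTIME-complete to decide whether $\sigma=\mathrm{OPT}$. This remains true for unit costs and at most 25 terminals.*

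**Proof** The program $LP(\mathcal P)$ has exponential size, so the problem is in EXPTIME.

*The machine.* Fix a deterministic one-tape machine deciding an EXPTIME-complete language. On inputs of length $n\ge1$, it halts within $\ell=2^{p(n)}>n$ steps, for a polynomial $p$, and stays in the first $\ell$ cells. Every step moves the head. We may assume that the machine accepts by erasing the tape and stopping in the first cell, in a unique accepting state.

Let the tape symbols be $0,\dots,A-1$, with 0 the blank, and number the machine's states from 1. A cell with symbol $a$ is the digit $a+Aq$, where $q$ is the machine's state if the head is there and $q=0$ otherwise.

Fix a direction $\rho\in\{\to,\leftarrow\}$. If the digit $e$ contains a head whose next move is in direction $\rho$, let $o(e)$ be the symbol written and let $\kappa(e)$ be $A$ times the new state. Otherwise put $o(e)=e$ and $\kappa(e)=0$. A *sweep* visits the $\ell$ cells in direction $\rho$, replaces the current digit $e$ by $o(e)$, and adds $\kappa(e)$ to the next digit. It executes zero or more steps of the machine. Two opposite sweeps execute at least one step unless the machine has halted.

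*The polytopes.* A state is a pair $(\omega,\nu)$ of points in $\mathbb R^2$. For each digit $e$, consider the polytope of all pairs

$$\big((\omega,\nu),\ (\hat\varphi_e(\omega),\hat\chi_{o(e)}(\nu))\big)\quad\text{with}\quad\omega=(x,y),\ \nu\in[0,1]^2,\ y\in[0,1],\ 0\le Qx-e\le\tfrac14.$$

Let $T_\rho$ be the convex hull of the union of these polytopes. Also put

$$U=\{((0,\nu),(\nu,0)):\nu\in[0,1]^2\},\qquad J_e=\{((\omega,0),(\hat\chi_e(\omega),0)):\omega\in[0,1]^2\}.$$

Let $w$ be a configuration of the computation, read in direction $\rho$. Consider a 0-run of $T_\rho^\ell U$ starting in $(\langle w\rangle,0)$. The relation $U$ requires $\omega=0$ after the $\ell$ steps. By Lemma 6, every step lies in the polytope of a single digit. So the run performs the sweep and ends in $(\langle w'\rangle,0)$, where $w'$ is the new configuration read in the opposite direction. Conversely, the sweep is such a run.

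Let $O$ consist of the single pair of zero states. Let $F$ consist of the single pair $(s,s)$ with $s=(\langle e^*\rangle,0)$, where $e^*$ is the first digit of the accepting configuration. All these polytopes depend only on the machine. If the initial configuration is $w_1\dots w_n$ followed by blanks, then

$$N=O\,J_{w_n}\cdots J_{w_1}\,\big(T_\to^\ell\,U\,T_\leftarrow^\ell\,U\big)^\ell\,F$$

is nonempty exactly if the machine accepts. By repeated squaring, $N$ has a program of polynomial length.

*The network.* Apply Lemma 5 and then the construction of Section 3.1 with $W=1$. The resulting network has 25 terminals and polynomially bounded costs. By Lemmas 2 and 3, the machine accepts exactly if $\sigma=B$.

Compute OPT, which takes polynomial time for a fixed number of terminals [4]. If $\mathrm{OPT}<B$, then the machine rejects, and we output a fixed network from Theorem 4. Otherwise $\mathrm{OPT}=B$ by (2), and we output the constructed network, subdivided into unit edges. ∎

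By the time hierarchy theorem, no polynomial-time algorithm decides this problem. Unless NP = EXPTIME, the fact that splitting closes the gap does not even have certificates of polynomial size.

**Corollary 8** *It is EXPTIME-complete to decide whether $\sigma=\mathrm{OPT}$ holds for at least one choice of the root, even for unit costs and at most 49 terminals.*

**Proof** Membership follows by trying all roots. For hardness, join two copies of an instance from Theorem 7 at $r$. The new optimum is $2\,\mathrm{OPT}$. With root $r$, the program $LP(\mathcal P)$ separates into two parts and has value $2\sigma$.

For a root $z$ in one copy, use an optimal tree in that copy, and continue its path from $z$ to $r$ by an optimal solution of $LP(\mathcal P)$ in the other copy. This costs $\mathrm{OPT}+\sigma$. Thus some root closes the new gap exactly if $\sigma=\mathrm{OPT}$. ∎

## 5 Approximate Bounds

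### 5.1 Rounding the Dual

**Lemma 9** *For $0<\varepsilon\le1$, the bound $\sigma$ can be computed with additive error $\varepsilon$ in space polynomial in the input size and $\log(1/\varepsilon)$. For a fixed number of terminals, this can also be done in time polynomial in $|V|$, $c(E)$ and $1/\varepsilon$.*

**Proof** Take an optimal consistent family and truncate all coordinates to $[0,c(E)]$. No drop increases, and by (1) the value does not decrease.

Let $t=|Z|$ and $\theta=1/\lceil t(c(E)+1)/\varepsilon\rceil$. Multiply all vectors by $1-t\theta$ and round them down to multiples of $\theta$. The drop on an arc of cost $c\ge1$ is then at most $(1-t\theta)c+t\theta\le c$. The value decreases by at most $t\theta(c(E)+1)\le\varepsilon$.

It therefore suffices to search this grid. The best grid-valued potential on $\mathcal P$ can be found by a recursion of depth at most $|V|$, which uses polynomial space. For fixed $t$, the grid has polynomial size. We then find the largest consistent family on it by starting with all grid vectors and repeatedly deleting those that violate a condition. ∎

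### 5.2 Gaps of at Least One

**Theorem 10** *For integer costs given in binary, it is PSPACE-complete to distinguish $\sigma=\mathrm{OPT}$ from $\sigma\le\mathrm{OPT}-1$. This remains true for at most 25 terminals.*

**Proof** Membership follows from Lemma 9. For hardness, let $\Phi$ be a quantified Boolean formula in prenex conjunctive normal form, with variables $b_1,\dots,b_n$ in order of quantification.

*The polytopes.* We use Section 4.2 with $m=2$ and zero carries. States have the form $(\omega,a)$ with $\omega\in[0,1]^2$ and $a\in[0,1]$; the fourth coordinate is zero. Within these bounds, we define the following relations from $(\omega,a)$ to $(\omega',a')$.

- *Keep:* $\omega'=\omega$.
- *Free:* $a'\le a$.
- *Zero:* $\omega=0$ and $a'\le a$.
- *Push$_e$:* $\omega'=\hat\chi_e(\omega)$ and $a'\le a$.
- *Pop:* the convex hull of the pops of both types, each with $a'\le a$.
- *Pop$_e$:* the same, except that $a'\le a$ is not imposed on type $e$.

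*The program.* An assignment to $b_1,\dots,b_k$ is represented by the word $w=b_k\dots b_1$. For each subformula $\Psi$, let $N_\Psi$ be the intersection of *Keep* with the following relation.

- For the literal $b_i=e$, take $\mathit{Pop}^{\,n-i}\,\mathit{Pop}_e\,\mathit{Pop}^{\,i-1}\,\mathit{Zero}$.
- For a disjunction, take the composition of the relations of its parts. For a conjunction, take their intersection.
- For $\exists b_k\Psi'$, take the composition of the two relations $\mathit{Keep}\cap(\mathit{Push}_e\,N_{\Psi'}\,\mathit{Free})$, $e=0,1$. For $\forall b_k\Psi'$, take their intersection.

This program has polynomial length. By induction, $N_\Psi$ relates $(\langle w\rangle,a)$ to $(\langle w\rangle,a')$ whenever $a'\le a$. If $\Psi$ is true under $w$, it does so for all $a,a'\in[0,1]$.

*False subformulas.* We claim that there is a number $\Lambda_\Psi\le2^{\mathrm{poly}(|\Phi|)}$ with the following property. If $\Psi$ is false under $w$, then every $\varepsilon$-run of $N_\Psi$ that starts with $\|\omega-\langle w\rangle\|_\infty\le\varepsilon$ satisfies

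$$a'\le a+\Lambda_\Psi\varepsilon. \tag{5}$$

For a literal, consider the linear system describing its chain of polytopes, together with the initial condition $\omega=\langle w\rangle$. It is feasible. By Lemma 6, every exact solution pops the digits of $w$, and so has $a'\le a$.

We now use Hoffman's bound in the form of [13, Theorem 10.5]. If $Ax\le b$ is feasible and has $k$ variables, a vector violating it by at most $\varepsilon$ is within $k\Gamma\varepsilon$ of a solution in the maximum norm. Here $\Gamma$ bounds the absolute values of the entries of the inverses of all nonsingular submatrices of $A$. Our matrix has $O(n)$ columns and bounded integer entries, so $\Gamma=2^{O(n\log n)}$. This proves (5) for literals.

For a false conjunction or universal quantifier, apply induction to a false part. For a false disjunction or existential quantifier, apply it to both parts in turn. Because of *Keep*, the second part starts within $O(\varepsilon)$ of $\langle w\rangle$. A push ends within $O(\varepsilon)$ of the encoding of the extended assignment. The relations *Push$_e$* and *Free* increase $a$ by only $O(\varepsilon)$. Thus $\Lambda_\Psi$ grows by at most a constant factor at each level of nesting, which proves the claim.

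*The network.* Let $N$ be $N_\Phi$, preceded by a one-point relation forcing $(\omega,a)=(0,0)$ and followed by one forcing $(\omega,a)=(0,1)$. If $\Phi$ is true, then $N\ne\emptyset$. If $\Phi$ is false, then by (5) there is no $\varepsilon$-run with $\varepsilon\le2^{-p(|\Phi|)}$, for a fixed polynomial $p$.

Apply Lemma 5 and Section 3.1 with $W=\lceil2CH\rceil\,2^{p(|\Phi|)}$. If $\Phi$ is true, Lemma 2 gives $\sigma=\mathrm{OPT}=B$. If $\Phi$ is false, Lemma 3 with $\gamma=1$ gives $\sigma<B-1$.

As before, compute OPT. If it equals $B$, output this network. Otherwise $\Phi$ is false, and we output a fixed network from Theorem 4 with its costs scaled so that $\sigma\le\mathrm{OPT}-1$. ∎

## 6 Concluding Remarks

With a fixed root and a fixed bound of at least 25 on the number of terminals, the difficulty of the splitting bound depends on the precision required. For unary costs, an inverse polynomial error is achievable in polynomial time. For binary costs, recognizing a gap of at least 1 is PSPACE-complete. Recognizing a nonzero gap is EXPTIME-complete even for unit costs.

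The cause is visible in the dual. The directed cut relaxation assigns one vector to each vertex, whereas splitting allows a different vector for every path to that vertex. An edge can then act as an existential quantifier, and a constant number of terminals is enough to carry a computation.

These are worst-case results about the limit of the procedure. They do not conflict with the success of a few well-chosen splits in [1].

We have not tried to minimize the number of terminals, and we do not know whether the hardness persists in planar networks. Corollary 8 covers the best single root. It remains open whether the problem stays EXPTIME-hard when the split networks of all roots must share one vector of edge values.

## References

[1] E. Althaus, T. Polzin, and S. Vahdati Daneshmand. Improving linear programming approaches for the Steiner tree problem. Research Report MPI-I-2003-1-004, Max-Planck-Institut für Informatik, 2003.

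[2] N. Balaji, S. Kiefer, P. Novotný, G. A. Pérez, and M. Shirmohammadi. On the complexity of value iteration. In *ICALP*, 2019. arXiv:1807.04920.

[3] D. Chakrabarty, N. R. Devanur, and V. V. Vazirani. New geometry-inspired relaxations and algorithms for the metric Steiner tree problem. *Mathematical Programming*, 130:1–32, 2011.

[4] S. E. Dreyfus and R. A. Wagner. The Steiner problem in graphs. *Networks*, 1:195–207, 1971.

[5] Z. Friggstad, J. Könemann, Y. Kun-Ko, A. Louis, M. Shadravan, and M. Tulsiani. Linear programming hierarchies suffice for directed Steiner tree. In *IPCO*, 2014.

[6] N. Garg, G. Konjevod, and R. Ravi. A polylogarithmic approximation algorithm for the group Steiner tree problem. *Journal of Algorithms*, 37:66–84, 2000.

[7] M. X. Goemans, N. Olver, T. Rothvoß, and R. Zenklusen. Matroids and integrality gaps for hypergraphic Steiner tree relaxations. In *STOC*, 2012.

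[8] T. Lengauer and K. W. Wagner. The correlation between the complexities of the nonhierarchical and hierarchical versions of graph problems. *Journal of Computer and System Sciences*, 44:63–93, 1992.

[9] M. V. Marathe, H. B. Hunt III, R. E. Stearns, and V. Radhakrishnan. Approximation algorithms for PSPACE-hard hierarchically and periodically specified problems. *SIAM Journal on Computing*, 27:1237–1261, 1998.

[10] On the termination of linear constraint loops. Preprint, arXiv:2612.20477, 2026.

[11] P. Paschmanns and V. Traub. The bidirected cut relaxation for Steiner tree: Better integrality gap bounds and the limits of moat growing. arXiv:2602.19879, 2026.

[12] W. J. Savitch. Relationships between nondeterministic and deterministic tape complexities. *Journal of Computer and System Sciences*, 4:177–192, 1970.

[13] A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

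[14] H. T. Siegelmann and E. D. Sontag. On the computational power of neural nets. *Journal of Computer and System Sciences*, 50:132–150, 1995.

[15] R. Vicari. Simplex based Steiner tree instances yielding large integrality gaps for the bidirected cut relaxation. arXiv:2002.07912, 2020.

[16] R. T. Wong. A dual ascent approach for Steiner tree problems on a directed graph. *Mathematical Programming*, 28:271–287, 1984.
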